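# On the Price of Stability for Parsimonious Model Selection in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability in the data is often treated as a free addition to the oracle property. We show that it has a price once overfitting is controlled uniformly, and we compute that price. Call an estimator parsimonious if, at every parameter value, it selects more variables than the true model has with probability at most $\alpha$. Consider Gaussian regression with a fixed number $d\ge2$ of regressors, a nonsingular limiting design, and $\alpha\to0$ subexponentially in the sample size. Among parsimonious estimators with variance at most $2\lambda^2\log(1/\alpha)$, $\lambda>0$, the minimax prediction risk is asymptotically
$$2\log(1/\alpha)\,\big\{1+(\sqrt{\kappa-1}-\lambda\sqrt\kappa)_+^2\big\}.$$
Here $\kappa$ is an explicit design constant, at least the sum of the variance inflation factors. The whole curve is attained by Hodges-type estimators with the oracle property. Requiring the fit to be $L$-Lipschitz, $L\ge3\sqrt\kappa$, multiplies the minimax risk by $\kappa$ if $L^2/\log(1/\alpha)\to0$, and costs nothing to first order if this ratio diverges. The lower bound rests on Brouwer's theorem and extends to smooth likelihood models. A finite-sample bound for Lipschitz fits allows more variables than observations, provided a sparse eigenvalue of the design is at least $\alpha$.

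**Keywords**: Hodges' estimator; model selection; oracle property; stability; variance inflation factor.

## 1. Introduction

A model selection procedure is commonly asked to predict well, to avoid superfluous variables, and to change little when the data change little. Subset selection fails the last demand, as Breiman (1996) stressed. Fan and Li (2001) therefore listed continuity among the requirements on a good penalty, and showed that their SCAD estimator also has the oracle property.

We study these demands in the model
$$Y=X\theta+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\qquad\theta\in\mathbb R^d,\tag{1.1}$$
with a deterministic design $X$. Write $|\cdot|$ for the Euclidean norm and $\|u\|=|Xu|$. Let $b(\theta)=\{j:\theta_j\ne0\}$, and let $\|\theta\|_0$ be its size. The prediction risk and the variance of an estimator $T$ are
$$R(T,\theta)=\mathrm E_\theta\|T-\theta\|^2,\qquad \mathrm{Var}(T,\theta)=\mathrm E_\theta\|T-\mathrm E_\theta T\|^2 .$$

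**Definition 1.1.**

1. A sequence $T_n$ has the *oracle property* if, at each fixed $\theta$, its components outside $b(\theta)$ vanish with probability tending to one, and the others have the limit law of the least squares estimator (LSE) in the model $b(\theta)$.
2. $T$ is *$\alpha$-parsimonious* if $\Pr_\theta(\|T\|_0>\|\theta\|_0)\le\alpha$ for all $\theta$. It is so *up to order $k$* if this holds whenever $\|\theta\|_0\le k$.
3. A nonrandomized $T$ is *$L$-stable* if $\|T(y)-T(\tilde y)\|\le L|y-\tilde y|$ for all $y,\tilde y$.

Parsimony is uniform in $\theta$, unlike the oracle property. On the other hand it only counts variables, so a parsimonious procedure may replace a true regressor by a correlated false one. Least squares with any convex penalty is $1$-stable.

The earlier work closest to ours falls into three groups.

1. Yang (2005) and Leeb and Pötscher (2008) showed that consistent selection makes the normalized maximal risk diverge. Wu and Zhou (2016) constructed *oracle Hodges' estimators* and proved explicit lower bounds on their error, using the gaps in their range. They also proposed a continuous version with the same pointwise limits, to which the gap argument does not apply. They asked what happens when $d>n$.
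2. Several lower bounds involve the conditioning of the design. Zhang, Wainwright and Jordan constructed unfavorable designs for polynomial-time sparse estimators under a complexity assumption (2014), and for local minimizers under separable penalties (2017). Bellec (2018) proved on every design that the LASSO pays for a small compatibility constant; see also van de Geer (2018).
3. Xu, Caramanis and Mannor (2012) showed that discarding redundant features conflicts with uniform algorithmic stability. Chakraborty, Luo and Barber (2026) studied estimation under constraints on the effect of one observation. Derumigny and Schmidt-Hieber (2023) gave lower bounds for the bias–variance trade-off.

These results do not say how much a general stable selector must lose on a given design. Our answer has four parts, of which the first three concern fixed $d\ge2$.

1. In (1.1), with a nonsingular limiting design and $\alpha\to0$ subexponentially, we find the exact asymptotic minimax risk of parsimonious estimators as a function of their variance (Theorem 4.2).
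2. In the same setting, Lipschitz stability costs the factor $\kappa$ defined in (2.1). The cost disappears when $L$ passes the order $\sqrt{\log(1/\alpha)}$ (Theorem 4.3).
3. The lower bound comes from a distribution-free inequality (Theorem 4.1), and it persists in smooth likelihood models (Theorem 4.4).
4. For arbitrary $d$ and $n$, we bound the risk of stable parsimonious estimators from below by the variance inflation factors of each submodel, when $\alpha$ is small relative to $L$, the model size and a sparse eigenvalue (Theorem 4.5). Discontinuous estimators escape this dependence (Theorem 4.6).

Fixed-point and antipodal theorems are established tools for bounding continuous approximation schemes (DeVore, Howard and Micchelli, 1989) and replicable learners (Chase, Moran and Yehudayoff, 2023). Here we apply Brouwer's theorem to the mean of an estimator, which is continuous even when the estimator is not.

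Section 2 introduces $\kappa$ and the estimators, and Section 3 gives their statistical properties. Section 4 contains the lower bounds and the main theorems. Section 5 discusses their scope. The remaining proofs are in the Appendix.

## 2. Design geometry and Hodges-type estimators

In this section $G$ is a positive definite $d\times d$ matrix and $\|x\|^2=x^\top Gx$. Inner products and projections refer to this norm. In (1.1) we take $G=X^\top X$.

Put $\sigma_j^2=(G^{-1})_{jj}$. The functional $x\mapsto x_j/\sigma_j$ has norm one, so $|x_j|/\sigma_j$ is the distance from $x$ to the hyperplane $\{x_j=0\}$. For $b\subset\{1,\dots,d\}$, let $P_b$ be the orthogonal projection onto $\Theta_b=\{\theta:b(\theta)\subset b\}$. If $\hat\theta$ is the LSE, then $P_b\hat\theta$ is the LSE in model $b$.

### 2.1 The constant $\kappa$

Define
$$\kappa=\kappa(G)=\max\{\|u\|^2:\ |u_j|\le\sigma_j,\ j=1,\dots,d\}.\tag{2.1}$$
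The maximum is attained at a vertex $u^*$ of the box. Hence $\kappa$ is continuous in $G$, and it is unchanged when $G$ is multiplied by a constant. Averaging $\|u\|^2$ over the vertices gives
$$\kappa\ge\sum_{j=1}^dG_{jj}\sigma_j^2\ge d.\tag{2.2}$$
The terms $G_{jj}\sigma_j^2$ are the (uncentered) variance inflation factors. Orthogonal designs have $\kappa=d$. Two unit regressors with inner product $\rho$ have $\kappa=2/(1-|\rho|)$.

Let $e=u^*/\sqrt\kappa$, and write $x=x_\parallel e+x_\perp$ with $x_\perp$ orthogonal to $e$. Put
$$\ell_j(x)=x_j/u_j^*,\qquad \ell(x)=\min_j\ell_j(x).$$
Then $\ell$ is $1$-Lipschitz and $\ell(x+ae)=\ell(x)+a/\sqrt\kappa$. The next lemma places the orthant $\{\ell>0\}$ between a circular cone and a half-space.

**Lemma 2.1.** *For every $x$,*
$$x_\parallel-\sqrt{\kappa-1}\,\|x_\perp\|\ \le\ \sqrt\kappa\,\ell(x)\ \le\ x_\parallel .$$

*Proof.* Each $\ell_j$ has norm one and $\ell_j(e)=\kappa^{-1/2}$. Its restriction to $e^\perp$ therefore has norm $(1-1/\kappa)^{1/2}$, which gives the first inequality.

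For the second, expand $\langle u^*,x\rangle=\sum_jc_j\ell_j(x)$. Taking $x=u^*$ gives $\sum_jc_j=\kappa$. The maximum of this functional over the box is $\sum_j|c_j|$, and it is at most $\kappa$ by the Cauchy–Schwarz inequality. So all $c_j\ge0$, and $\sqrt\kappa\,x_\parallel=\langle u^*,x\rangle\ge\kappa\,\ell(x)$. ∎

### 2.2 Blended Hodges' estimators

Fix $r>0$. We define four maps of $\mathbb R^d$, to be applied to $x=\hat\theta$.

**1. Discontinuous version.** List the subsets $b$ in a fixed order of nondecreasing size, and put $D_b(x)=\|x-P_bx\|$. Let $\hat b(x)$ be the first subset with $D_b(x)\le r$, and set
$$H(x)=P_{\hat b(x)}x .$$

**2. Continuous version.** Let $c(x)$ be obtained by clipping each $x_j$ to $[-r\sigma_j,r\sigma_j]$. Put
$$\omega_j(x)=\min\Big\{1,\frac{(|x_j|/\sigma_j-r)_+}{2dr}\Big\},\qquad \pi_b=\prod_{j\in b}\omega_j\prod_{j\notin b}(1-\omega_j),$$
$$C(x)=x-\sum_b\pi_b(x)(I-P_b)c(x).$$

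**3. Blended version.** For $w\in[0,1]$, set $T_w=wH+(1-w)C$.

**4. Smoothed version.** For $\eta>0$, set $T^\eta(x)=T_{w_\eta(x)}(x)$, where
$$w_\eta(x)=\min\Big\{1,\ \eta^{-1}\min_{b\ne\{1,\dots,d\}}|D_b(x)-r|\Big\}.$$

**Theorem 2.1.** *Let $d\ge2$. The following hold for all $x$, $w$ and $\eta$.*

1. *$C(x)\in\Theta_{\hat b(x)}$, and $C$ is $3\sqrt\kappa$-Lipschitz.*
2. *If $D_b(x)\le r$ and $|x_j|\ge(2d+1)r\sigma_j$ for all $j\in b$, then $H(x)=C(x)=P_bx$.*
3. *$\|x-T_w(x)\|^2\le r^2\{1+(1-w)^2(\kappa-1)\}$.*
4. *There is a $3\sqrt\kappa$-Lipschitz map $K_w$ with $\|T_w-K_w\|\le wr\sqrt{1-1/\kappa}$ everywhere.*
5. *$T^\eta$ is $\sqrt\kappa\,(3+r/\eta)$-Lipschitz.*

### 2.3 Two remarks

**Remark 2.1.** With center zero, the oracle Hodges' estimator of Wu and Zhou (2016) is $P_b\hat\theta$, where $b$ collects the components that exceed their thresholds. Their smoothing interpolates each component near its own threshold. This does not remove all jumps in correlated designs. For $d=2$ and large $\hat\theta_1$, the first component still jumps by $a|G_{12}|/G_{11}$ when $|\hat\theta_2|$ crosses its upper threshold $a$. The map $C$ is built to avoid this.

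**Remark 2.2.** The map $H$ selects a smallest adequate model in the sense of Aitkin (1974). For diagonal $G$, the map $C$ is the firm thresholding of Gao and Bruce (1997). Blending a shrunken fit with a least squares refit is in the spirit of the relaxed LASSO (Meinshausen, 2007). What matters for us is that the constants in parts 3 and 4 of Theorem 2.1 together match the lower bound of Section 4.

## 3. Parsimony and oracle property of $T_w$

The asymptotic results for (1.1) use the following condition.

**(A)** The dimension $d\ge2$ is fixed, $X^\top X/n\to V$ with $V$ positive definite, $\alpha_n\to0$, and $\log(1/\alpha_n)=o(n)$.

Write $\tau_n=\sqrt{2\log(1/\alpha_n)}$ and $\kappa_n=\kappa(X^\top X)$, so that $\kappa_n\to\kappa(V)$. From now on $r^2$ in Section 2.2 is the upper $\alpha$-quantile of $\chi^2_d$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$. Under (A), $r\sim z_{\alpha_n}\sim\tau_n$.

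**Theorem 3.1.** *Let $X$ have rank $d\ge2$. The estimators $T_w(\hat\theta)$ and $T^\eta(\hat\theta)$ are $\alpha$-parsimonious, and for all $\theta$,*
$$R(T_w,\theta)^{1/2}\le r\{1+(1-w)^2(\kappa-1)\}^{1/2}+\sqrt d,\tag{3.1}$$
$$\mathrm{Var}(T_w,\theta)^{1/2}\le wr\sqrt{1-1/\kappa}+3\sqrt{d\kappa},\tag{3.2}$$
$$R(T^\eta,\theta)^{1/2}\le r\{1+2^{d+1}d\kappa\eta\}^{1/2}+\sqrt d.\tag{3.3}$$
*Under (A), both have the oracle property for any sequences $w_n$ and $\eta_n$.*

Increasing $w$ lowers the bound on the risk and raises the bound on the variance. We next show that no estimator achieves a better exchange to first order.

## 4. Performance of parsimonious estimators

Besides Brouwer's fixed-point theorem, we use two standard facts about (1.1).

- By the Neyman–Pearson lemma, for any event $A$, possibly randomized,
$$\Pr\nolimits_\vartheta(A)\le\alpha\quad\text{implies}\quad\Pr\nolimits_\theta(A)\le\Phi(\|\theta-\vartheta\|-z_\alpha).\tag{4.1}$$
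- If $F$ is a real $L$-Lipschitz function of $Y$, then for $x>0$,
$$\mathrm{Var}\,F\le\mathrm E|\nabla F|^2,\qquad \Pr(F\le\mathrm EF-Lx)\le e^{-x^2/2}.\tag{4.2}$$
These are the Gaussian Poincaré and concentration inequalities (Boucheron, Lugosi and Massart, 2013, Chapters 3 and 5).

### 4.1 A distribution-free lower bound

The following result concerns any family of distributions. Risk and variance are measured in the norm of any positive definite $G$.

**Theorem 4.1.** *Let $d\ge2$, $t>0$, $0<p\le1$ and $0\le v\le\infty$. Suppose that on the ball $\mathcal B=\{\|\theta\|\le3\kappa t\}$:*

1. *the law of $T$ is weakly continuous in $\theta$;*
2. *$\mathrm{Var}(T,\theta)\le v^2$;*
3. *$\Pr_\theta(\|T\|_0<d)\ge p$ whenever $\min_j|\theta_j|/\sigma_j\le t$.*

*Then*
$$\sup_{\theta\in\mathcal B}R(T,\theta)\ \ge\ pt^2+\Big(t\sqrt{\kappa-p}-v\sqrt{\kappa/p}\Big)_+^2.\tag{4.3}$$

*Proof.* The right side is at most $\kappa t^2$, so we may assume $R\le\kappa t^2$ on $\mathcal B$. The second moments of $T$ are then bounded on $\mathcal B$. By assumption 1, $m(\theta)=\mathrm E_\theta T$ is continuous there.

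We first find a parameter at which the mean lies on the axis $\mathbb Re$. Let $D=\{\xi\in e^\perp:\|\xi\|\le t\sqrt\kappa\}$, and for $\xi\in D$ put
$$\theta(\xi)=\xi+\sqrt\kappa\,(t-\ell(\xi))\,e .$$
Then $\ell(\theta(\xi))=t$, and $\|\theta(\xi)\|\le2t\sqrt\kappa+t\kappa\le3\kappa t$. The map
$$\xi\mapsto\xi-m(\theta(\xi))_\perp=\{\theta(\xi)-m(\theta(\xi))\}_\perp$$
is continuous. It sends $D$ into $D$, because the bias is at most $t\sqrt\kappa$. A fixed point gives $\theta\in\mathcal B$ with
$$\ell(\theta)=t,\qquad m(\theta)_\perp=0 .$$

We work at this $\theta$. Lemma 2.1 gives $\theta_\parallel\ge t\sqrt\kappa$. Let $A=\{\|T\|_0<d\}$ and $q=\Pr_\theta(A)$. Then $q\ge p$ by assumption 3. On $A$ we have $\ell(T)\le0$, so Lemma 2.1 gives $T_\parallel\le\sqrt{\kappa-1}\,\|T_\perp\|$.

Put $s_\perp^2=\mathrm E\|T_\perp\|^2$ and $s_\parallel^2=\mathrm{Var}\,T_\parallel$. Since $m_\perp=0$, the sum $s^2=s_\perp^2+s_\parallel^2$ equals $\mathrm{Var}(T,\theta)$, so $s\le v$. By the Cauchy–Schwarz inequality,
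$$q\,m_\parallel=\mathrm E[T_\parallel1_A]-\mathrm{Cov}(T_\parallel,1_A)\le\sqrt{q(\kappa-1)}\,s_\perp+\sqrt{q(1-q)}\,s_\parallel\le s\sqrt{q(\kappa-q)} .$$
Thus $m_\parallel\le s\sqrt{\kappa/p-1}$. Splitting the risk into squared bias and variance gives
$$R(T,\theta)\ge\Big(t\sqrt\kappa-s\sqrt{\kappa/p-1}\Big)_+^2+s^2 .$$
If the bracket is negative, decrease $s$ until it vanishes; this only lowers the right side. With a nonnegative bracket, the right side equals
$$pt^2+\Big(t\sqrt{\kappa-p}-s\sqrt{\kappa/p}\Big)^2 .$$
Since $s\le v$, (4.3) follows. ∎

Taking degenerate distributions, $p=1$ and $v=0$ gives a deterministic statement. Suppose a continuous map drops at least one variable whenever some $|x_j|\le t\sigma_j$. Then it moves some point by at least $t\sqrt\kappa$, whichever variables it drops. This replaces the gap argument of Wu and Zhou (2016) for continuous rules.

### 4.2 The exact trade-off

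For $\lambda\in[0,\infty]$, and with $\kappa=\kappa(V)$ throughout this subsection, let
$$\Psi(\lambda)=1+\big(\sqrt{\kappa-1}-\lambda\sqrt\kappa\big)_+^2 .$$

**Performance under a variance constraint**

**Theorem 4.2.** *Assume (A). Let $3\sqrt{d\kappa_n}\le v_n\le\infty$ and $v_n/\tau_n\to\lambda\in[0,\infty]$. Let $\mathcal T_n$ be the class of $\alpha_n$-parsimonious estimators, possibly randomized, with $\sup_\theta\mathrm{Var}(T,\theta)\le v_n^2$. Then*
$$\lim_{n\to\infty}\ \frac{\inf_{T\in\mathcal T_n}\sup_\theta R(T,\theta)}{2\log(1/\alpha_n)}=\Psi(\lambda).$$
*The limit is attained by blended Hodges' estimators, which have the oracle property.*

*Proof.* Let $T\in\mathcal T_n$. Fix $\delta\in(0,1)$ and put $t=(1-\delta)\tau_n$. The law of $T$ is continuous in $\theta$ in total variation.

If $|\theta_j|\le t\sigma_j$, the projection $\vartheta$ of $\theta$ onto $\{x_j=0\}$ satisfies $\|\theta-\vartheta\|\le t$. Parsimony gives $\Pr_\vartheta(\|T\|_0=d)\le\alpha_n$. By (4.1), Theorem 4.1 applies with $p=\Phi(z_{\alpha_n}-t)$, which tends to one. The lower limit of the ratio is therefore at least
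$$(1-\delta)^2+\big((1-\delta)\sqrt{\kappa-1}-\lambda\sqrt\kappa\big)_+^2 .$$
Letting $\delta\to0$ gives the lower bound.

For the upper bound, take
$$w_n=\min\Big\{1,\ \frac{v_n-3\sqrt{d\kappa_n}}{r\sqrt{1-1/\kappa_n}}\Big\}.$$
By Theorem 3.1, $T_{w_n}$ belongs to $\mathcal T_n$ and has the oracle property. Moreover $(1-w_n)\sqrt{\kappa_n-1}\to(\sqrt{\kappa-1}-\lambda\sqrt\kappa)_+$, so (3.1) completes the proof. ∎

**Performance under a Lipschitz constraint**

**Theorem 4.3.** *Assume (A). Let $M_n$ be the minimax risk among $\alpha_n$-parsimonious, $L_n$-stable estimators. Then*
$$\frac{M_n}{2\log(1/\alpha_n)}\to\begin{cases}\kappa&\text{if }L_n\ge3\sqrt{\kappa_n}\text{ and }L_n/\tau_n\to0,\\[2pt] 1&\text{if }L_n/\tau_n\to\infty.\end{cases}$$
*Both limits are attained by estimators with the oracle property. The lower bound in the first case holds for all $L_n=o(\tau_n)$.*

*Proof.* Apply (4.2) to the $d$ coordinates of $XT$ in an orthonormal basis of the column space. This shows that an $L$-stable estimator has variance at most $dL^2$. The lower bound in Theorem 4.2 did not use the restriction $v_n\ge3\sqrt{d\kappa_n}$. It gives $\Psi(0)=\kappa$ in the first case and $\Psi(\infty)=1$ in the second.

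The LSE is $1$-stable, so the Lipschitz constants in Theorem 2.1 carry over to the estimators. In the first case use $T_0=C$ and (3.1). In the second use $T^\eta$ with $\eta=r\sqrt{\kappa_n}/(L_n-3\sqrt{\kappa_n})\to0$, and (3.3). ∎

We note three consequences, all under (A).

1. *Instability is necessary for optimality.* A parsimonious estimator with maximal risk $(1+o(1))\tau_n^2$ must have maximal variance at least $(1-1/\kappa-o(1))\tau_n^2$. On a collinear design this is nearly all of its maximal risk.
2. *The price can be large.* For two regressors with correlation $0.9$ we have $\kappa=20$. Then $\Psi(0)=20$, $\Psi(1/2)\approx5.5$ and $\Psi(1)=1$.
3. *The bound of Wu and Zhou can be improved by an exact amount.* Let $X^\top X=nI$, and take all thresholds equal to $t_n/\sqrt n$, with $t_n\to\infty$ and $t_n=o(\sqrt n)$. Their estimator is parsimonious with $\alpha_n=2d\Phi(-t_n)$, so $\tau_n\sim t_n$. Their Theorem 4.2 bounds its maximal risk below by $t_n^2/4$. The sharp asymptotic bound for all estimators with this guarantee is $t_n^2$. For those that are stable with a fixed $L\ge3\sqrt d$, it is $dt_n^2$.

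**Performance in likelihood models**

Consider $n$ independent observations with density $f_\theta$, where $\theta$ ranges over a neighborhood of $0\in\mathbb R^d$. Suppose that, for a positive definite $V$ and as $\theta,\vartheta\to0$,
$$\mathrm E_\theta\log\frac{f_\theta}{f_\vartheta}=\Big(\frac12+o(1)\Big)(\theta-\vartheta)^\top V(\theta-\vartheta),\qquad \mathrm{Var}_\theta\log\frac{f_\theta}{f_\vartheta}=O(|\theta-\vartheta|^2).\tag{4.4}$$
For example, (4.4) holds in a minimal exponential family with $0$ interior to the natural parameter space. There $V$ is the Fisher information at $0$.

**Theorem 4.4.** *Assume (4.4) with fixed $d\ge2$, and measure risk and variance with $G=nV$. Let $\alpha_n\to0$ and $\log(1/\alpha_n)=o(n)$. If $T_n$ is $\alpha_n$-parsimonious and $\sup_\theta\mathrm{Var}(T_n,\theta)\le(\lambda^2+o(1))\tau_n^2$, then*
$$\liminf_{n\to\infty}\ \tau_n^{-2}\sup_\theta R(T_n,\theta)\ge\Psi(\lambda).$$

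*Proof.* Take $t=(1-\delta)\tau_n$ as before. The ball $\mathcal B$ shrinks to $0$. For large $n$, (4.4) and Pinsker's inequality give continuity in total variation on $\mathcal B$.

Let $\theta\in\mathcal B$ satisfy $|\theta_j|\le t\sigma_j$, and let $\vartheta\in\mathcal B$ be its projection onto $\{x_j=0\}$. Let $\Lambda$ be the log-likelihood ratio of $\theta$ to $\vartheta$ for the sample. Under $\theta$, it has mean at most $(1+o(1))t^2/2$ and variance $O(\tau_n^2)$, uniformly in such $\theta$. Chebyshev's inequality gives
$$\Pr\nolimits_\theta(\|T_n\|_0=d)\le\Pr\nolimits_\theta\{\Lambda>(1-\delta)\tau_n^2/2\}+\alpha_ne^{(1-\delta)\tau_n^2/2}=O(\tau_n^{-2})+\alpha_n^\delta .$$
So Theorem 4.1 applies with $p\to1$. Finally let $\delta\to0$. ∎

### 4.3 Performance in arbitrary dimension

We return to (1.1) with arbitrary $d$ and $n$. Rescaling the columns changes neither fits nor supports, so we give them unit length. For $1\le k\le d$ and $|b|=k$, put
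$$\phi_k=\min\{|Xu|^2:\ |u|=1,\ \|u\|_0\le k\},\qquad \kappa_b=\kappa(X_b^\top X_b),$$
and set $\phi_k=\phi_d$ for $k>d$. If $\phi_k>0$, then (2.2) gives $\kappa_b\ge\operatorname{tr}(X_b^\top X_b)^{-1}$. Hence $\max_{|b|=k}\kappa_b\ge\max(k,1/\phi_k)$.

A new difficulty is that the estimator may imitate model $b$ with other columns. The function $F$ in the next proof detects this, and has small variance nevertheless.

**Theorem 4.5.** *Let $0<\alpha\le\min(1/4,\phi_{2k})$ and $L>0$. Let $T$ be $L$-stable and $\alpha$-parsimonious up to order $k$. Then, for every $b$ with $|b|=k$,*
$$\sup_{\theta\in\Theta_b}R(T,\theta)\ \ge\ \kappa_b\,\Big(z_\alpha-L\big(6+\sqrt{2\log 2k}\big)\Big)_+^2 .$$

*Proof.* We may assume that the supremum is finite, say $B^2$. Apply the notation of Section 2.1 to $\Theta_b$, with $G=X_b^\top X_b$. Then $\sigma_j\ge1$ for $j\in b$.

Let $X\beta$, with $\beta\in\Theta_b$, be the projection of $XT$ onto the span of $X_b$. Put $h=|XT-X\beta|$, $\phi=\phi_{2k}$ and
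$$F=\big(\ell(\beta)-h/\sqrt\phi\big)_+ .$$
As functions of $Y$, the $\ell_j(\beta)$ are $L$-Lipschitz. Since $\beta$ and $h$ depend on orthogonal components of $XT$, the function $F$ is $L\sqrt{1+1/\phi}$-Lipschitz.

*Step 1: the variance of $F$.* Suppose $\|T\|_0\le k$. If $b(T)=b$, then $h=0$ and $F=\ell(\beta)_+$. Otherwise $T_j=0$ for some $j\in b$. Since $\|T-\beta\|_0\le2k$,
$$h\ge\sqrt\phi\,|\beta_j|\ge\sqrt\phi\,|\ell_j(\beta)|,$$
and so $F=0$. In particular, $F>0$ always implies $\|T\|_0\ge k$.

Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Hence $|\nabla F|\le L$ almost everywhere on $\{\|T\|_0\le k\}$. For $\theta\in\Theta_b$, the complement of this set has probability at most $\alpha$. By (4.2),
$$\mathrm{Var}_\theta F\le L^2(1+\alpha/\phi)\le2L^2.\tag{4.5}$$

*Step 2: the mean of $F$.* The functions $f(\theta)=\mathrm E_\theta F$ and $m(\theta)=\mathrm E_\theta\beta$ are continuous on $\Theta_b$. If $\ell(\theta)=z_\alpha$, then $\theta$ is at distance $z_\alpha$ from a vector with at most $k-1$ nonzero components. By parsimony and (4.1), $\Pr_\theta(F>0)\le1/2$. The Cauchy–Schwarz inequality then gives $f^2\le\frac12(f^2+\mathrm{Var}_\theta F)$, so $f(\theta)\le\sqrt2L$.

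On the other hand, $f(\theta)\ge\ell(\theta)-B-B/\sqrt\phi$ for all $\theta\in\Theta_b$. So there is $\bar u>z_\alpha$ such that $f(\theta)>3L$ whenever $\ell(\theta)=\bar u$.

*Step 3: a fixed point.* Let $D=\{\xi\in\Theta_b:\xi\perp e,\ \|\xi\|\le B\}$. For $(\xi,u)\in D\times[z_\alpha,\bar u]$, put $\theta=\xi+\sqrt{\kappa_b}\,(u-\ell(\xi))e$, so that $\ell(\theta)=u$. Consider
$$(\xi,u)\mapsto\big(\xi-m(\theta)_\perp,\ \ u+3L-f(\theta)\big),$$
with the second component clipped to $[z_\alpha,\bar u]$. This is a continuous map of $D\times[z_\alpha,\bar u]$ into itself, so it has a fixed point. By Step 2, the corresponding $u$ is not an endpoint. We obtain $\theta\in\Theta_b$ with
$$\ell(\theta)\ge z_\alpha,\qquad m(\theta)_\perp=0,\qquad f(\theta)=3L .$$

*Step 4: the bias at this point.* All the $\ell_j(\beta)$ have the same mean $a=m_\parallel/\sqrt{\kappa_b}$. By (4.5) and Chebyshev's inequality, $0<F<6L$ with probability at least $7/9$. By Step 1 and $\alpha\le1/4$, we have $\ell(\beta)=F<6L$ with probability greater than $1/2$.

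By (4.2) and a union bound, $\ell(\beta)>a-L\sqrt{2\log2k}$ with probability at least $1/2$. The two events intersect, so $a<L(6+\sqrt{2\log2k})$. By Lemma 2.1, the bias is at least
$$\theta_\parallel-m_\parallel\ge\sqrt{\kappa_b}\,(z_\alpha-a),$$
which proves the theorem. ∎

The next result shows that the dependence on the design is caused by stability, and that its order is sharp on some designs.

**Theorem 4.6.** *There is an absolute constant $A_0$ such that the following hold for $1\le k\le d$ and $0<\alpha<1$.*

1. *For every design, some estimator is $\alpha$-parsimonious up to order $k$ and has risk at most $A_0\{k\log(ed/k)+\log(1/\alpha)\}$ whenever $\|\theta\|_0\le k$.*
2. *Suppose the columns form $d/2$ mutually orthogonal pairs, each with inner product $1-\phi$, where $0<\phi\le1$. Then some $\sqrt2$-stable, $\alpha$-parsimonious estimator has risk at most $A_0k\phi^{-1}\log(d/\alpha)$ whenever $\|\theta\|_0\le k$.*

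For illustration, fix $L$ and $a>L^2$, and let $\alpha=d^{-a}$ with $d$ large. On every design with $\phi_{2k}\ge d^{-a}$, stable parsimonious estimators have maximal risk at least of order $\max_{|b|=k}\kappa_b\log d$ over $k$-sparse vectors. A discontinuous one achieves order $k\log d$.

For the paired design with even $k$, a union $b$ of $k/2$ pairs has $\kappa_b=k/\phi$. With $L=\sqrt2$, $a=3$ and $\phi\ge d^{-3}$, the stable minimax risk is therefore of exact order $k\phi^{-1}\log d$.

**Remark 4.1.** Theorem 4.5 differs from the earlier design-dependent bounds in two ways.

1. Unlike the bounds of Zhang, Wainwright and Jordan (2014, 2017), it holds on each design with $\phi_{2k}\ge\alpha$, and it needs no complexity assumption or separable penalty.
2. Unlike the bound of Bellec (2018), it is not tied to a penalty, so it cannot be avoided by adapting the penalty to $X$.

It does assume both stability and parsimony, so it does not contain those results.

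## 5. Further discussions

Under (A), oracle estimators with the same guarantee against overfitting can be optimal at any point of the curve $\Psi$. Their maximal risks range over a factor $\kappa$, although their pointwise limit laws coincide. The oracle property gives no information about where on the curve a procedure lies.

**1. The source of the price.** Take two strongly correlated regressors, and data for which either one alone is adequate. A parsimonious rule must keep at most one of them, and it must switch between them somewhere. Switching by a jump creates variance. Switching continuously means passing through the null model, which creates bias. The fixed point in Theorem 4.1 locates such a switch in any dimension.

**2. The role of uniformity.** The lower bounds use parsimony uniformly over submodels, which the pointwise oracle property does not imply. A given continuous penalized estimator may escape them by overfitting with probability above $\alpha$ at some parameter values. Our results show that it must either do so or incur the stated risk.

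**3. Open questions.**

1. What is the limit in Theorem 4.3 when $L_n/\tau_n$ tends to a positive constant? Theorem 4.2 resolves the corresponding range for the variance, but gives only a lower bound for Lipschitz constraints.
2. What is the exact price when $d>n$? Theorem 4.5 is a lower bound, and we have matched its order only on paired designs, which have $d\le n$. We also do not know whether the condition $\alpha\le\phi_{2k}$ can be removed.

## Appendix: Proofs of the theorems

### A.1 Proof of Theorem 2.1

The weights $\pi_b$ sum to one, and $\|c(x)\|\le r\sqrt\kappa$ by (2.1). Hence
$$\|x-C(x)\|\le r\sqrt\kappa.\tag{A.1}$$

*Part 1.* If $j\notin\hat b(x)$, then $|x_j|\le\sigma_jD_{\hat b(x)}(x)\le r\sigma_j$. So $\omega_j=0$ and $c_j(x)=x_j$. Every $b$ with $\pi_b>0$ omits $j$, and thus $((I-P_b)c(x))_j=x_j$. This gives $C_j(x)=0$.

Next, $|c_j(x)-c_j(\tilde x)|\le\sigma_j\|x-\tilde x\|$, so $c$ is $\sqrt\kappa$-Lipschitz by (2.1). As $\pi$ is a product measure,
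$$\sum_b|\pi_b(x)-\pi_b(\tilde x)|\le2\sum_j|\omega_j(x)-\omega_j(\tilde x)|\le\|x-\tilde x\|/r .$$
So $C$ has Lipschitz constant at most $1+2\sqrt\kappa\le3\sqrt\kappa$.

*Part 2.* Every model within distance $r$ of $x$ contains $b$, and $b$ itself is such a model. Hence $\hat b(x)=b$. Also $\pi_b(x)=1$ and $x-c(x)\in\Theta_b$, so $C(x)=x-(I-P_b)x=P_bx$.

*Part 3.* Put $\Delta=\|x-H\|\le r$. By part 1, $H-C$ lies in $\Theta_{\hat b(x)}$ and so is orthogonal to $x-H$. With (A.1), this gives
$$\|H-C\|^2\le\kappa r^2-\Delta^2,\qquad\langle x-H,x-C\rangle=\Delta^2.\tag{A.2}$$
Since $x-T_w=(x-H)+(1-w)(H-C)$,
$$\|x-T_w\|^2\le\Delta^2+(1-w)^2(\kappa r^2-\Delta^2).$$
The right side is largest at $\Delta=r$.

*Part 4.* Let $K=x-(x-C)/\kappa$. By (A.1), (A.2) and $\kappa\ge2$,
$$\|K-H\|^2=\Big(1-\frac2\kappa\Big)\Delta^2+\frac{\|x-C\|^2}{\kappa^2}\le r^2\Big(1-\frac1\kappa\Big).$$
Take $K_w=wK+(1-w)C$, which is a convex combination of $C$ and the identity.

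*Part 5.* Write $w=w_\eta(x)$ and $\tilde w=w_\eta(\tilde x)$. If $\hat b(x)=\hat b(\tilde x)=b$, then
$$T^\eta(x)-T^\eta(\tilde x)=(1-w)\{C(x)-C(\tilde x)\}+wP_b(x-\tilde x)+(w-\tilde w)\{H(\tilde x)-C(\tilde x)\}.$$
The claim follows from (A.2), since $w_\eta$ is $1/\eta$-Lipschitz.

Otherwise $r$ lies between $D_b(x)$ and $D_b(\tilde x)$ for some proper subset $b$. Then $w+\tilde w\le\|x-\tilde x\|/\eta$. The claim follows from $T^\eta=C+w_\eta(H-C)$ and (A.2). ∎

### A.2 Proof of Theorem 3.1

We have $\|\hat\theta-\theta\|^2\sim\chi_d^2$, so the event $\|\hat\theta-\theta\|\le r$ has probability $1-\alpha$. On this event $D_{b(\theta)}(\hat\theta)\le r$, and hence $|\hat b(\hat\theta)|\le\|\theta\|_0$. Both estimators lie in $\Theta_{\hat b(\hat\theta)}$, which proves parsimony.

Under (A), $r\sigma_j\to0$. For fixed $\theta$ and large $n$, we thus have $|\theta_j|\ge(2d+2)r\sigma_j$ for all $j\in b(\theta)$. On the same event, part 2 of Theorem 2.1 shows that both estimators equal $P_{b(\theta)}\hat\theta$. This proves the oracle property.

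Inequality (3.1) follows from part 3 and Minkowski's inequality. Inequality (3.2) follows in the same way from part 4, because $\mathrm{Var}(T_w,\theta)\le\mathrm E_\theta\|T_w(\hat\theta)-K_w(\theta)\|^2$.

For (3.3), let $b$ be a proper subset. Then $D_b(\hat\theta)$ is the length of an $N(\mu,I_q)$ vector with $1\le q\le d$. Its density is the integral of the normal density over a sphere. The unit normal $\nu$ of the sphere satisfies $\sum_i|\nu_i|\ge1$, and a line parallel to an axis meets the sphere at most twice. Projecting along each axis therefore bounds the density by $2q/\sqrt{2\pi}\le d$.

Consequently $\Pr_\theta\{w_\eta(\hat\theta)<1\}\le2^{d+1}d\eta$. Part 3 and Minkowski's inequality give (3.3). ∎

### A.3 Proof of Theorem 4.6

*Part 1.* Let $|y|_*$ be the greatest length of a projection of $y$ onto the span of at most $2k$ columns. This is a seminorm, and $|Xu|_*=|Xu|$ when $\|u\|_0\le2k$. The number $J$ of such spans satisfies $\log J=O(k\log(ed/k))$. By Gaussian concentration and a union bound,
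$$\Pr\big\{|\varepsilon|_*>\sqrt{2k}+\sqrt{2\log J+2x}\big\}\le e^{-x}.\tag{A.3}$$

Put $r_*=\sqrt{2k}+\sqrt{2\log(J/\alpha)}$. Let $T$ be a measurable choice of a sparsest vector satisfying
$$|Y-XT|_*\le\max\Big\{r_*,\ \min_{\|u\|_0\le k}|Y-Xu|_*\Big\}.$$
Then $\|T\|_0\le k$ always. If $\|\theta\|_0\le k$ and $|\varepsilon|_*\le r_*$, then $\theta$ is feasible, which proves parsimony. Moreover $\|T-\theta\|\le r_*+2|\varepsilon|_*$. Integrating (A.3) gives the risk bound.

*Part 2.* In the plane of one pair, choose orthonormal coordinates in which the columns are $(\cos\psi,\pm\sin\psi)$. Here $2\sin^2\psi=\phi$ and $0<\psi\le\pi/4$. Put $r_0^2=2\log(d/\alpha)$. Map the data $(y_1,y_2)$ in this plane to the fit $g=(g_1,g_2)$, where
$$g_1=\operatorname{sign}(y_1)\,(|y_1|-r_0/\sin\psi)_+,$$
$$g_2=\operatorname{sign}(y_2)\min\big\{|y_2|,\ \max(|g_1|\tan\psi,\ |y_2|-2r_0/\cos\psi)\big\}.$$
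Each component is continuous and piecewise affine, with gradient of length at most one. Applying this map in every pair therefore gives a $\sqrt2$-stable estimator.

If $y$ is within $r_0$ of the line spanned by either column, then $\big||y_2|-|y_1|\tan\psi\big|\le r_0/\cos\psi$. It follows that $|g_2|=|g_1|\tan\psi$, so $g$ uses at most one column. If $|y|\le r_0$, then $g=0$. The noise exceeds $r_0$ in some plane with probability at most $(d/2)e^{-r_0^2/2}\le\alpha$. This proves parsimony.

Finally, $|g-y|^2\le r_0^2(2/\phi+8)\le10r_0^2/\phi$. So each of the at most $k$ active pairs contributes at most $20r_0^2/\phi+4$ to the risk. In an inactive pair, $|g|\le|y|\,1\{|y|>r_0\}$, so the contribution is at most $(r_0^2+2)e^{-r_0^2/2}$. Summing over the pairs completes the proof. ∎
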